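# The Exact Sample Complexity of Meta Sparse Regression with Sparse Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study meta-learning for linear regression with $p$ features, when each task uses $s$ features from an unknown common support of size $k$. Wang and Honorio proposed merging the tasks, and gave $T\asymp(k\log p)/l$ as the optimal number of tasks with $l$ samples each. We determine the sample complexity in a few-shot regime with Gaussian covariates and noise variance $\sigma^2$. Let $C=\frac12\log(1+s/\sigma^2)$ and $l^*=(s\log k)/C$. Over all task distributions whose nonzero coefficients have magnitude at least one, the minimax fraction of missed features in the novel task is
$$\min\Big\{1,\ \frac{k\log p}{T\,C\,(l-l^*)_+}\Big\}+o(1).$$
For $l<l^*$, recovering the common support takes polynomially more than $k\log p$ tasks, and we find the exact exponent. Every method that merges the tasks needs $k^{2-o(1)}\log p$ of them. We also find the exact exponent for statistical query algorithms, and attain it in linear time.

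## 1 Introduction

A learner with few examples of a new task must borrow information from related tasks. In sparse regression, the natural thing to borrow is a short list of candidate features. If the novel task uses $s$ features, a list of length $k$ lowers its sample size from order $s\log p$ to order $s\log k$. The question is how many prior tasks it takes to learn the list when those tasks are small too.

Wang and Honorio (2020) formalized this problem as **meta sparse regression**. They run one LASSO on the merged data, analyze it with $T\asymp(k\log p)/l$ tasks, and give a Fano lower bound of the same order for an ensemble of binary coefficients. They leave open whether another method can improve the constants.

The novel task can be solved from far fewer than $k$ samples because $s\ll k$. But if the prior tasks come from the same distribution, they are equally sparse, and a typical feature is rarely active. We show that in this case the rate $(k\log p)/l$ can be polynomially too optimistic. Even when it is attainable, merging does not attain it. (See Table 1.)

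Earlier work treats several neighboring problems. Obozinski et al. (2011) recover a union of supports from large tasks. Ramesh et al. (2021) obtain the rate $(k/l)^2\log p$ for small tasks that each use all $k$ features. Kolar et al. (2011) allow rarely active features, but in a normal means model, where features do not interfere with each other. Kong et al. (2020) trade task size against the number of tasks for a finite mixture of regressions.

The closest result concerns a single task. At large signal-to-noise ratio, Reeves et al. (2019) show that recovery of $s$ among $k$ known candidates has an all-or-nothing transition at $l^*$. They also show that, below $l^*$, the Kullback–Leibler divergence $D$ of the task from pure noise tends to zero. The meta-learning problem is governed by the rate of this decay, which we determine.

**Table 1.** Number of tasks for recovering the common support in the binary ensemble. The exponents $\theta_m$ are defined in (5).

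| Estimator | $l<l^*$ | $l>l^*$ |
|---|---|---|
| Any (lower bound of Wang and Honorio, fixed $s,\sigma$) | $\Omega((k\log p)/l)$ | $\Omega((k\log p)/l)$ |
| Optimal | $k^{1+\min(\theta_1,\theta_s)+o(1)}\log p$ | $(1+o(1))\dfrac{k\log p}{C(l-l^*)}$ |
| Counting, in linear time | $k^{1+\theta_1+o(1)}\log p$ | $k^{1+\theta_1+o(1)}\log p$ |
| Optimal on merged data | $k^{2+o(1)}\log p$ | $k^{2+o(1)}\log p$ |

We make three contributions. First, we locate a sharp threshold in $T$, below which not even one relevant feature can be found. Second, we compute the minimax risk for the novel task, including its constant. Third, we determine the exact polynomial cost of merging, and of using only statistical queries.

Several tools are borrowed. Thresholds of the form entropy over mutual information go back to Malyutov (1978); see also Scarlett and Cevher (2017). We use the fractional moments of Gallager (1965) and the soft covering argument of Hayashi (2006). Each $\theta_m$ has the form of the soft covering exponent for independent codewords (Bastani Parizi et al., 2017), whereas our codewords share features. For large $s$, $\theta_1$ reduces to the sparse mixture exponent behind the detection boundary of Ingster (1997) and Donoho and Jin (2004). The query lower bound uses the passage to a spread subfamily from Alweiss et al. (2021).

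## 2 Method

### 2.1 Problem setting

For $i=1,\dots,T+1$ we observe $(X_i,y_i)$, where
$$y_i=X_iw_i+\epsilon_i .$$
The matrix $X_i\in\mathbb R^{l\times p}$ has i.i.d. $N(0,1)$ entries, $\epsilon_i\sim N(0,\sigma^2I)$, and $w_i\sim F$. All of these are independent. The last task is the novel task, and it has $l_{T+1}$ samples. We write $S_i=\mathrm{Supp}(w_i)$.

Let $\mathcal F$ be the class of distributions $F$ that admit a set $S$ of size $k$ with the following property. Almost surely, $w\sim F$ has exactly $s$ nonzero entries, all in $S$ and all of magnitude at least 1. In the **binary ensemble**, $S$ is a uniformly random $k$-set, each $S_i$ is a uniformly random $s$-subset of $S$, and $w_i=\mathbf 1_{S_i}$.

Define
$$V=s+\sigma^2,\qquad C=\tfrac12\log(1+s/\sigma^2),\qquad l^*=\frac{s\log k}{C},\qquad \beta=\frac{l}{l^*}.$$
All limits are taken as $k\to\infty$ with
$$\log s=o(\log k),\qquad(\log k)^2=o(\log p),\qquad c_0\le\sigma^2\le s/c_0 \tag{1}$$
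for a constant $c_0>0$. In particular, $s$ and $\sigma$ may be fixed. We assume that $\beta$ converges to a limit in $(0,1)\cup(1,\infty)$, and call the two cases $\beta<1$ and $\beta>1$. Since $C$ is bounded below and is $o(\log k)$,
$$V\asymp s,\qquad l/s\to\infty,\qquad l=O(s\log k). \tag{2}$$

**Remark (Relation to the model of Wang and Honorio).** The binary ensemble is the one in their lower bound, with every task of sparsity $s$. It also satisfies their distributional assumptions, with mean $w^*=(s/k)\mathbf 1_S$ and bounded, centered deviations $w_i-w^*$. Their upper bound controls false inclusions and the $\ell_\infty$ error, so it yields exact recovery only if the entries of $w^*$ are large enough. This is why it does not conflict with our lower bounds. Small entries are unavoidable here, since bounded $s$-sparse tasks always have $\|w^*\|_1=O(s)$.

### 2.2 Our estimators

Let $\varphi_v$ be the $N(0,vI_l)$ density. For a task $(X,y)$ and a set $G$ of at most $s$ features, put
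$$R(G)=\frac{\varphi_{V-|G|}(y-X\mathbf 1_G)}{\varphi_V(y)}.$$
We write $R_i(G)$ for its value on task $i$.

The **likelihood estimator** first selects
$$\hat S\in\arg\max_{|S'|=k}\ \prod_{i=1}^T\ \sum_{A\subseteq S',\,|A|=s}R_i(A). \tag{3}$$
It then maximizes $R_{T+1}(A)$ over the $s$-subsets of $\hat S$.

The **joint least squares estimator** needs no knowledge of $F$ or $\sigma$. Let $\mathrm{RSS}_i(G)$ be the residual sum of squares of $y_i$ on the columns $G$ of $X_i$. Breaking ties uniformly at random, it solves
$$(\hat A_1,\dots,\hat A_{T+1})\in\arg\min\Big\{\sum_{i=1}^{T+1}\log \mathrm{RSS}_i(A_i):\ |A_i|=s,\ \Big|\bigcup_iA_i\Big|\le k\Big\}. \tag{4}$$

The **counting estimator** counts, for each feature $j$, the tasks with $\log R_i(\{j\})\ge\tau_1$, and keeps the $k$ features with the largest counts. The threshold $\tau_1$ is given in Lemma A.2. The running time is $O(Tlp)$.

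## 3 Main results

Let $Q$ be the law under which $X$ is standard Gaussian and $y\sim N(0,VI_l)$ is independent of $X$. Let $\bar P_S$ be the law of one task in the binary ensemble given $S$. Define
$$D=\mathrm{KL}(\bar P_S\,\|\,Q),\qquad T^*=\frac{k\log p}{D}.$$
We begin with the common support.

**Theorem 3.1.** Consider the binary ensemble and fix $\eta\in(0,1)$.

1. Suppose $T\le(1-\eta)T^*$ and $l_{T+1}=o((s\log p)/C)$. Then any set of $k$ features computed from all $T+1$ tasks is disjoint from $S$ with probability $1-o(1)$.
2. Suppose $T\ge(1+\eta)T^*$. Then the likelihood estimator recovers $S$ with probability $1-o(1)$. If $l_{T+1}\ge(1+\eta)l^*$, it also recovers $S_{T+1}$.

To evaluate $D$, define
$$\psi(\lambda,x)=-\tfrac\lambda2\log(1-x)-\tfrac12\log(1-\lambda^2x),\qquad
\theta_m=\max_{0\le\lambda\le1}\Big\{\lambda m-\frac{l}{\log k}\,\psi\Big(\lambda,\frac mV\Big)\Big\}. \tag{5}$$
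Let $\lambda_m$ be the maximizer. Note that $0\le\theta_m\le\lambda_mm$, so $\theta_1\le1$.

**Theorem 3.2.** If $\beta>1$, then $D=(1+o(1))\,C(l-l^*)$. If $\beta<1$, then $D=k^{-\min(\theta_1,\theta_s)+o(1)}$, and $\min(\theta_1,\theta_s)$ is bounded away from zero.

**Remark (Theorem 3.2).** Above $l^*$, each task spends $l^*$ samples on identifying its own features, and only the remaining samples count. Below $l^*$, information comes from one of two rare events. Either a single feature stands out, which gives $\theta_1$, or the whole support of the task does, which gives $\theta_s$.

When $s\to\infty$ the first event dominates. With $r=l/(2V\log k)$, expanding $\psi$ at $x=0$ gives
$$\theta_1=o(1)+\begin{cases}1-2r,&r\le1/3,\\ (1-r)^2/(4r),&1/3\le r\le1,\\ 0,&r\ge1.\end{cases}$$
If also $\sigma$ is fixed, then $r\to0$. In that case $T^*$ jumps from $k^{2+o(1)}\log p$ to $k^{1+o(1)}\log p$ as $l$ goes from $0.99\,l^*$ to $1.01\,l^*$.

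The next result concerns the novel task alone, for arbitrary task distributions.

**Theorem 3.3.** Let $l_{T+1}=l$ and $T\ge1$. With the infimum over all estimators $\hat A$ of size $s$,
$$\inf_{\hat A}\ \sup_{F\in\mathcal F}\ \mathbb E\,\frac{|S_{T+1}\setminus\hat A|}{s}=\min\Big\{1,\ \frac{k\log p}{T\,C\,(l-l^*)_+}\Big\}+o(1).$$
The estimator $\hat A_{T+1}$ in (4) attains this risk.

Thus the sample size per task for a fixed risk $\varepsilon\in(0,1)$ is, to first order,
$$l=\frac1C\Big(s\log k+\frac{k\log p}{\varepsilon T}\Big).$$
This answers the question of Wang and Honorio about constants, for the class $\mathcal F$ in regime (1).

Finally, we consider two restricted classes of methods. A **merging estimator** is any function of the $Tl$ prior samples listed in uniformly random order, without task labels. The merged LASSO is an example, whatever its penalty level.

**Theorem 3.4.** Consider the binary ensemble and fix $\eta\in(0,1)$. If $T\le k^{2-\eta}\log p$, every merging estimator recovers $S$ with probability $o(1)$. If $T\ge k^{2+\eta}\log p$, some merging estimator recovers $S$ with probability $1-o(1)$.

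A **statistical query** is a function $f$ from the data of one whole task to $[0,1]$. With $a=\mathbb E_{\bar P_S}f$, the oracle $\mathrm{VSTAT}(n)$ may return any value within $\max\{1/n,\sqrt{a(1-a)/n}\}$ of $a$ (Feldman et al., 2017). The parameter $n$ plays the role of the number of tasks.

**Theorem 3.5.** Consider the binary ensemble and fix $\eta\in(0,1)$.

1. If $T\ge k^{1+\theta_1+\eta}\log p$, the counting estimator recovers $S$ with probability $1-o(1)$. It also succeeds with $p$ queries to $\mathrm{VSTAT}(k^{1+\theta_1+\eta})$.
2. There is a $\mathrm{VSTAT}(k^{1+\theta_1-\eta})$ oracle for which every algorithm making at most $p^{k^{\eta/4}}$ queries recovers $S$ with probability $o(1)$.

## 4 Proof of Theorem 3.1

The proof has three steps. We first bound moments of the likelihood ratios of one task. We then show that any $b$ features of $S$ carry at most a share $b/k$ of the information, in the sense of fractional moments. Both parts of the theorem follow by summing over the overlap between a candidate support and $S$.

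### 4.1 Likelihood ratios

The letters $A,A'$ denote $s$-sets, and $X_H$ denotes the columns of $X$ in $H$. Let $P_A$ be the law of a task with $w=\mathbf 1_A$, with expectation $\mathbb E_A$. For $G\subseteq A$, the ratio $R(G)$ is the density of $(X_G,y)$ under $P_A$ relative to $Q$. Gaussian convolution gives
$$\mathbb E_A[R(G)\mid X_H,y]=R(G\cap H)\qquad\text{for all }|G|\le s\text{ and }H\supseteq A. \tag{6}$$

**Lemma 4.1.** For any sample size $l$, let $G\subseteq A$ and $|G|=m$. Then $\mathbb E_AR(G)^\lambda=e^{l\psi(\lambda,m/V)}$ whenever $\lambda^2m<V$. For $\mu\in[0,1]$,
$$\mathbb E_AR(G)^\mu\le k^{\mu(1+\mu)\beta m},\qquad \mathbb E_A\big(R(G)/R(A)\big)^\mu\le k^{-\mu(1-\mu)\beta(s-m)}.$$

*Proof.* Take $G_1\subseteq G_2\subseteq A$ and set $1-x=(V-|G_2|)/(V-|G_1|)$. One sample contributes
$$-\tfrac12\log(1-x)+\tfrac12(U_1-U_2)(U_1+U_2)$$
to $\log(R(G_2)/R(G_1))$. Here $U_1,U_2$ are the standardized residuals, whose correlation is $\sqrt{1-x}$. The last term is therefore $\sqrt x$ times a product of two independent standard normals. It follows that $\mathbb E_A(R(G_2)/R(G_1))^\lambda=e^{l\psi(\lambda,x)}$.

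For $|\lambda|\le1$, convexity gives $\psi(\lambda,x)\le-\frac12\lambda(1+\lambda)\log(1-x)$. For the pair $(\emptyset,G)$, take $\lambda=\mu$ and use $-\frac12\log(1-m/V)\le mC/s$. For the pair $(G,A)$, take $\lambda=-\mu$ and use $\frac12\log(1+u/\sigma^2)\ge uC/s$ with $u=s-m$. Finally, $lC/s=\beta\log k$. ∎

For $B\subseteq S$, the density of $(X_B,y)$ under $\bar P_S$ relative to $Q$ is
$$L_B=\binom ks^{-1}\sum_{A'\subseteq S}R(A'\cap B).$$
It is the same for every $k$-set $S\supseteq B$. Given $\mu\in(0,1]$, write
$$\xi_+=s\,k^{\mu((1+\mu)\beta-1)},\qquad\xi_-=s\,k^{-\mu((1-\mu)\beta-1)}.$$

A uniform $A'\subseteq S$ contains $G$ with probability at most $(s/k)^{|G|}$. We apply (6), Jensen's inequality, subadditivity of $z\mapsto z^\mu$, and Lemma 4.1 to obtain
$$\mathbb E_AL_B^\mu\le\sum_{G\subseteq A\cap B}(s/k)^{\mu|G|}\,\mathbb E_AR(G)^\mu\le(1+\xi_+)^{|A\cap B|}. \tag{7}$$
Since $A$ has at most $s^u$ subsets of size $s-u$, we similarly have
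$$\mathbb E_A\Big(\sum_{G\subseteq A,\ |G|\le s-m}k^{s-|G|}\frac{R(G)}{R(A)}\Big)^\mu\le\sum_{u\ge m}\xi_-^u. \tag{8}$$

Now let $\nu$ be any law on $s$-sets. Let $P_\nu$ be the corresponding mixture of the $P_A$, and put $\nu(G)=\mathbb P_{A'\sim\nu}(G\subseteq A')$. Then (6) and Jensen's inequality give the soft covering bound
$$\mathrm{KL}(P_\nu\|Q)\le\mathbb E_{A\sim\nu}\,\mathbb E_A\log\sum_{G\subseteq A}\nu(G)R(G). \tag{9}$$

### 4.2 Information in a subset of the support

Under $\bar P_S$, let $D_b=\mathbb E\log L_B=\mathbb I(X_B;y)$ for $|B|=b$. The columns are independent, so $D_{b+1}-D_b=\mathbb I(X_j;y,X_B)$ for $j\in S\setminus B$. This is nondecreasing in $b$. As $D_0=0$ and $D_k=D$,
$$D_b\le bD/k. \tag{10}$$

We need a version of (10) for small moments. Set $\delta=(\log p)^{-1/2}$. By (1), $\delta\log k\to0$ and $p^{\delta}=k^{\omega(1)}$. The following lemma is proved in Appendix B.

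**Lemma 4.2.** Under $\bar P_S$, uniformly over $B\subseteq S$ with $|B|=b$,
$$\log\mathbb EL_B^\delta\le(1+o(1))\,\delta\,\frac{bD}k,\qquad\log\mathbb E\Big(\frac{L_B}{L_S}\Big)^\delta\le-(1-o(1))\,\delta\,\frac{(k-b)D}k.$$

### 4.3 Below the threshold

We use a variant of the planting argument; compare Mossel et al. (2022).

**Lemma 4.3.** Let $U$ be a random set, and let the data given $U$ have a positive density $M_U$ relative to a fixed probability measure. For an independent copy $U'$ of $U$, put $Z_+=\mathbb E_{U'}[M_{U'}\mathbf 1\{U'\cap U\ne\emptyset\}]$. Then every feature $\hat j$ computed from the data satisfies $\mathbb P(\hat j\in U)\le(\mathbb EZ_+^\mu)^{1/4}$ for all $\mu\in(0,1]$.

*Proof.* The marginal density of the data is $Z=\mathbb E_{U'}M_{U'}$. Hence $\mathbb EZ^{-1}=1$ and $\mathbb EZ^{-\mu}\le1$. Let $\tilde U$ be a draw from the posterior. Given the data, $U$ and $\tilde U$ are i.i.d. Therefore
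$$\mathbb P(\hat j\in U)^2\le\mathbb P(\hat j\in U\cap\tilde U)\le\mathbb E\frac{Z_+}Z\le\mathbb E\Big(\frac{Z_+}Z\Big)^{\mu/2}\le(\mathbb EZ_+^\mu)^{1/2},$$
where the last step is Cauchy–Schwarz. ∎

Apply the lemma with $U=S$, and let $M_B$ be the product of $L_B$ over all $T+1$ tasks. By (6),
$$\mathbb E[Z_+\mid S,\ (X_{i,S},y_i)_i]\le\sum_{\emptyset\ne B\subseteq S}(k/p)^{|B|}M_B .$$

Consider $\mathbb EM_B^\delta$ for $|B|=b$. By Lemma 4.2, the prior tasks contribute a factor of at most $p^{(1-\eta+o(1))\delta b}$. For the novel task, $\beta'=l_{T+1}/l^*$ satisfies $\beta'\log k=o(\log p)$. By (7), its factor is at most $(2s\,k^{2\delta\beta'})^b=(2s\,p^{o(\delta)})^b$. Hence
$$\mathbb EZ_+^\delta\le\sum_{b\ge1}\big(2k^3p^{-\delta\eta/2}\big)^b=k^{-\omega(1)}.$$
A union bound over the $k$ reported features proves part 1.

### 4.4 Above the threshold

Now let $M_B$ be the product over the $T$ prior tasks. If $\hat S\ne S$, then some $B\subsetneq S$ satisfies
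$$\sum_{S':\,S'\cap S=B}M_{S'}\ge M_S .$$
The sum has at most $p^d$ terms, where $d=k-|B|$. Given $(X_{i,S},y_i)_i$, each term has mean $M_B$. By Markov's and Jensen's inequalities and Lemma 4.2, this event has probability at most
$$p^{\delta d}\big[\mathbb E(L_B/L_S)^\delta\big]^T\le p^{-\delta\eta d/2}.$$
There are at most $k^d$ sets $B$ for each $d\ge1$, so $\mathbb P(\hat S\ne S)\to0$.

When the second stage is run on $S$, an error requires $\sum_{A'\subseteq S,\,A'\ne A}R(A')\ge R(A)$ for $A=S_{T+1}$. Fix $\mu>0$ with $(1-\mu)(1+\eta)>1$. By (6) and (8) at sample size $l_{T+1}$, this has probability at most $\sum_{u\ge1}\xi_-^u\to0$. This proves part 2. ∎

## 5 Discussions

When tasks are sparse within the common support, the total sample size $Tl$ does not determine what can be learned. Splitting a fixed budget into tasks smaller than $l^*$ loses a polynomial factor, and so does discarding the task labels.

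The optimal estimators (3) and (4) search over supports. Theorem 3.5 is evidence that some search is needed when $\theta_1>0$ and $\beta>1$. For example, with $\sigma$ fixed and $s\to\infty$, the statistical exponent above $l^*$ is 1, while the query exponent is 2. The theorem applies only to statistical query algorithms, and its lower bound does not track the factor $\log p$.

Our lower bounds hold in any model that contains the Gaussian one, while the upper bounds use isotropic Gaussian covariates. We have not treated the window $l=(1+o(1))l^*$, sparsity $s$ polynomial in $k$, or $p$ polynomial in $k$.

## A Proof of Theorem 3.2 for $\beta<1$

### A.1 Two lemmas on the exponents

The results of this subsection hold on both sides of $l^*$.

**Lemma A.1.** If $1\le m\le s$ and $\theta_m<\theta_1$, then $\lambda_m<1$ and $\theta_m\ge\theta_s$. In particular, $\min_m\theta_m=\min(\theta_1,\theta_s)$.

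*Proof.* Put $\alpha=l/\log k$ and substitute $v=\lambda\sqrt m$. Then
$$\theta_m=\max_{0\le v\le\sqrt m}\{v\,g(\sqrt m)+h(v)\},$$
where
$$h(v)=\frac\alpha2\log\Big(1-\frac{v^2}V\Big),\qquad g(z)=z+\frac{h(z)}z=z-\frac\alpha2\sum_{n\ge1}\frac{z^{2n-1}}{nV^n}.$$
Both functions are concave on $(0,\sqrt V)$. Since $h\le0$,
$$zg'(z)=z-h(z)/z+h'(z)\ge g(z)+h'(z).$$

If $\theta_m<\theta_1$, then $g(\sqrt m)<g(1)$. Concavity gives $g'(\sqrt m)<0$ and $g(\sqrt s)\le g(\sqrt m)$. By the last display, the objective has negative derivative at $v=\sqrt m$. So $\lambda_m<1$, and $\theta_m$ equals the maximum over all $v\in[0,\sqrt V)$. That maximum is at least $\theta_s$. ∎

**Lemma A.2.** Let $m=1$, or let $m=s$ be bounded. Put $\Lambda(\lambda)=l\psi(\lambda,m/V)$ and $\tau_m=\Lambda'(\lambda_m)+2\ge2$. For $G\subseteq A$ of size $m$, let $q_1$ and $q_0$ be the probabilities of $\{\log R(G)\ge\tau_m\}$ under $P_A$ and $Q$. Then
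$$q_0\le e^{-\tau_m}q_1,\qquad q_1\min\{1,e^{\tau_m}/k^m\}\ge k^{-\theta_m-o(1)}.$$

*Proof.* The first inequality is a change of measure.

Here $x=m/V$ is bounded away from 1. By (2), $lx\to\infty$ and $lx=O(\log k)$. On a fixed neighborhood of $[0,1]$ we have $\Lambda''\asymp lx$ and $\Lambda'''=O(lx)$. Below, $\Lambda$ and its derivatives are evaluated at $\lambda_m$.

Tilt $P_A$ by the density $R(G)^{\lambda_m}e^{-\Lambda}$. Under the tilted law, the moment generating function of $(\log R(G)-\Lambda')/\sqrt{\Lambda''}$ converges to that of $N(0,1)$. So eventually $\log R(G)\in[\tau_m,\Lambda'+\sqrt{\Lambda''}]$ with tilted probability at least $1/3$. Undoing the tilt gives
$$q_1\ge k^{-o(1)}e^{\Lambda-\lambda_m\Lambda'}.$$

Let $\rho=e^{\Lambda'}/k^m$. Optimality forces $\lambda_m=1$ if $\rho<1$, and $\lambda_m=0$ if $\rho>1$. Hence $\min(1,\rho)=\rho^{\lambda_m}$, and
$$q_1\min(1,\rho)\ge k^{-o(1)}e^\Lambda k^{-\lambda_mm}=k^{-\theta_m-o(1)}.\qquad∎$$

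Take $m=1$. Under $\bar P_S$, the event $\{\log R(\{j\})\ge\tau_1\}$ has probability $q_0$ if $j\notin S$. If $j\in S$, it has probability $a_1=q_0+(s/k)(q_1-q_0)$. Since $q_0\le e^{-\tau_1}q_1\le q_1/2$,
$$H:=(\sqrt{a_1}-\sqrt{q_0})^2\ge\frac{(a_1-q_0)^2}{4a_1}\ge\frac{(s/k)^2q_1}{16(e^{-\tau_1}+s/k)}\ge k^{-1-\theta_1-o(1)}. \tag{11}$$

We will also use the fact that KL divergence dominates squared Hellinger distance. Thus, for $f$ with values in $[0,1]$,
$$\mathrm{KL}(P\|P')\ge\big(\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}\big)^2. \tag{12}$$

### A.2 Bounds on $D$

Since $\beta<1$, we can fix $\mu\in(0,1]$ and $c>0$ such that eventually
$$\mu(1-(1+\mu)\beta)\ge c. \tag{13}$$
Lemma 4.1 then gives $\theta_m\ge cm$, and hence $\lambda_m\ge c$.

**Upper bound.** Apply (9) with $\nu$ uniform on the $s$-subsets of $S$. Use $\log(1+\sum z_G)\le\sum\log(1+z_G)$ and $\log(1+z)\le z^\lambda/\lambda$ for $\lambda\in(0,1]$. This gives
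$$D\le\sum_{m=1}^s\binom sm\frac{(s/k)^{\lambda_mm}}{\lambda_m}\,e^{l\psi(\lambda_m,m/V)}\le\frac1c\sum_{m=1}^ss^{2m}k^{-\theta_m}.$$
As $\theta_m\ge cm$, we have $s^{2m}=k^{o(1)\theta_m}$ uniformly in $m$. By Lemma A.1 and $\theta_1\le1$, it follows that $D\le k^{-\min(\theta_1,\theta_s)+o(1)}$.

**Lower bound.** By (10), (11) and (12), $D\ge kD_1\ge kH\ge k^{-\theta_1-o(1)}$.

It remains to treat subsequences on which $\theta_s<\theta_1$. There $s\le1/c$, and $0<\lambda_s<1$ by Lemma A.1. So $\tau_s=s\log k+2$, and Lemma A.2 with $m=s$ gives $q_1\ge k^{-\theta_s-o(1)}$.

Consider the event that $\log R(A')\ge\tau_s$ for some $A'\subseteq S$. Its probability is at least $q_1$ under $\bar P_S$, and at most $k^sq_0\le q_1/4$ under $Q$. By (12), $D\ge q_1/4$. ∎

## B Proof of Lemma 4.2, and of Theorem 3.2 for $\beta>1$

### B.1 The case $\beta<1$

Take $\mu$ as in (13). By (7), $\mathbb EL_B^\mu\le(1+sk^{-c})^s\le2$. Also $\mathbb EL_B^{-1}=1$, so $\mathbb EL_B^{-\mu}\le1$.

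For $B\subsetneq B'\subseteq S$, let $W=\log(L_{B'}/L_B)$. Then $\mathbb Ee^{-W}=1$, and Cauchy–Schwarz gives $\mathbb Ee^{\mu|W|/2}\le3$. The inequality $e^{-w}-1+w\ge w^2/(2+|w|)$ holds for all real $w$, so
$$\mathbb E\frac{W^2}{2+|W|}\le\mathbb EW.$$

Split at $|W|=(16/\mu)\log k$. Below this level, use the last display and $\delta\log k\to0$. Above it, use
$$W^2e^{\delta|W|}=O(e^{\mu|W|/4})=O(k^{-4}e^{\mu|W|/2}).$$
We obtain $\mathbb E[W^2e^{\delta|W|}]=O(\log k)\,\mathbb EW+O(k^{-4})$. By Taylor's theorem,
$$\log\mathbb Ee^{\pm\delta W}\le(\pm1+o(1))\,\delta\,\mathbb EW+O(\delta k^{-4}).$$

Apply this to the pairs $(\emptyset,B)$ and $(B,S)$. By (10), their means are at most $bD/k$ and at least $(k-b)D/k$, respectively. The remainder is negligible because $D/k\ge k^{-2-o(1)}$ by Appendix A.

### B.2 The case $\beta>1$

Put $\gamma=(\beta-1)\log k$, so that $s\gamma=C(l-l^*)$. We prove both inequalities of the lemma with $s\gamma$ in place of $D$. Jensen's inequality, applied to the first with $B=S$ and to the second with $B=\emptyset$, then gives $D=(1+o(1))s\gamma$. This proves the lemma and the theorem together.

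Take $\mu=\sqrt{\log(2s)/\log k}$. Then $\mu\to0$, $\mu\gamma\to\infty$, $\delta\le\mu$, and
$$1+\xi_+\le e^{(1+o(1))\mu\gamma},\qquad2\xi_-=e^{-(1-o(1))\mu\gamma}.$$

Sampling without replacement is dominated in convex order by sampling with replacement (Hoeffding, 1963, Theorem 4). So for a uniform $A\subseteq S$, any $J\subseteq S$ and any real $t$,
$$\mathbb Ee^{t|A\cap J|}\le\exp\big((s|J|/k)(e^t-1)\big). \tag{14}$$

**First inequality.** By (7) and Jensen's inequality,
$$\mathbb E_AL_B^\delta\le(\mathbb E_AL_B^\mu)^{\delta/\mu}\le e^{(1+o(1))\delta\gamma|A\cap B|}.$$
Now apply (14), noting that $\delta\gamma\to0$.

**Second inequality.** Let $m=|A\setminus B|$, $\bar m=\mathbb Em=s(k-b)/k$, and $\pi=\mathbb P(m=0)$. We have $L_S\ge R(A)/\binom ks$, and (6) gives
$$\binom ks\,\mathbb E_A[L_B\mid X_A,y]\le\sum_{G\subseteq A\cap B}k^{s-|G|}R(G).$$
For $m\ge1$, Jensen's inequality and (8) therefore give $\mathbb E_A(L_B/L_S)^\mu\le(2\xi_-)^m$. Hence $\mathbb E_A(L_B/L_S)^\delta\le e^{-tm}$, where $t=(1-o(1))\delta\gamma$.

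Since $\mathbb E(L_B/L_S)=1$, Hölder's inequality bounds the contribution of $\{m=0\}$ by $\pi^{1-\delta}$. Thus
$$\mathbb E(L_B/L_S)^\delta\le\mathbb Ee^{-tm}+\pi^{1-\delta}-\pi .$$

We have $1-\pi\le\bar m$ by Markov's inequality, and $\pi\le e^{-\bar m}$ by (14). Using $\sqrt\pi\log(1/\pi)\le2(1-\pi)$,
$$\pi^{1-\delta}-\pi\le\delta\,\pi^{1-\delta}\log(1/\pi)\le2\delta\bar m\,e^{-\bar m/4}.$$
Combining this with (14), and using $t\to0$ and $\delta=o(t)$,
$$\mathbb E(L_B/L_S)^\delta\le e^{-\bar m(1-e^{-t})}(1+2\delta\bar m)\le e^{-(1-o(1))\delta\gamma\bar m}.\qquad∎$$

## C Proof of Theorem 3.3

### C.1 Lower bound

Suppose $\beta<1$. Use the binary ensemble and reveal $S$, so that the prior tasks carry no information about $S_{T+1}$. Apply Lemma 4.3 with $U=S_{T+1}$, $M_U=R(U)$, and $\mu$ as in (13). The computation in (7), without the term $G=\emptyset$, gives
$$\mathbb EZ_+^\mu\le(1+sk^{-c})^s-1=k^{-c+o(1)}.$$
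So $\hat A$ is disjoint from $S_{T+1}$ with probability $1-o(1)$, and the risk tends to 1.

Suppose $\beta>1$. Put $\bar T=k\log p/(C(l-l^*))$, fix $\eta\in(0,1)$, and let $\varepsilon=\min\{1,(1-\eta)\bar T/T\}$. Fix an $s$-set $A_0$. Let each task have $w=\mathbf 1_{A_0}$ with probability $1-\varepsilon$. Otherwise, draw it from a binary ensemble on the remaining $p-s$ features, with a common support of size $k-s$. This defines a prior on $\mathcal F$.

Reveal the type of each task. Tasks of the first type carry no information. With probability $1-o(1)$, at most $(1-\eta/2)\bar T$ prior tasks are of the second type. Replacing $(k,p)$ by $(k-s,p-s)$ changes $\bar T$ by a factor $1+o(1)$.

By Theorems 3.1 and 3.2, a novel task of the second type is missed entirely with probability $1-o(1)$. The risk is therefore at least $\varepsilon-o(1)$. Let $\eta\to0$.

### C.2 Upper bound

The risk never exceeds 1, so assume $\beta>1$. Put $N=T+1$ and $n=(l-s-2)/2$, and condition on $w_1,\dots,w_N$. For a feasible $\mathbf A=(A_i)$ in (4), let $u_i=|S_i\setminus A_i|$ and
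$$Y(\mathbf A)=\prod_{i=1}^Nk^{-u_i}\Big(\frac{\mathrm{RSS}_i(A_i\cap S_i)}{\mathrm{RSS}_i(A_i)}\Big)^n.$$

**Step 1: the gain from false features.** The $u_i$ columns in $A_i\setminus S_i$ are independent of $y_i$ and of the other columns. So for $u_i\ge1$, the ratio $\mathrm{RSS}_i(A_i)/\mathrm{RSS}_i(A_i\cap S_i)$ has the $\mathrm{Beta}(n+1,u_i/2)$ law. Its moment of order $-n$ is
$$\frac{\Gamma(n+1+u_i/2)}{\Gamma(n+1)\,\Gamma(1+u_i/2)}\le l^s.$$

To enumerate the feasible $\mathbf A$, first choose a $k$-set containing all the $A_i$, in at most $p^k$ ways. Then choose each $A_i\cap S_i$ in at most $2^s$ ways, and the rest of $A_i$ in at most $k^{u_i}$ ways. Hence $\mathbb E\sum_{\mathbf A}Y(\mathbf A)\le p^k(2l)^{sN}$, and Jensen's inequality gives
$$\mathbb E\log Y(\hat{\mathbf A})\le k\log p+o(Ns\log k). \tag{15}$$

**Step 2: the loss from missed features.** For $G\subseteq S_i$,
$$\mathrm{RSS}_i(G)=\big(\sigma^2+\|w_{i,S_i\setminus G}\|^2\big)\chi_{i,G},\qquad\chi_{i,G}\sim\chi^2_{d},\quad d=l-|G|.$$
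Let $\zeta_i=\max_{G\subseteq S_i}|\log(\chi_{i,G}/l)|$ and $t=\lceil\sqrt{sl}\rceil$. The moments of $\chi_{i,G}/l$ of orders $t$ and $-t$ are
$$\prod_{j=0}^{t-1}\frac{d+2j}l\qquad\text{and}\qquad\prod_{j=1}^t\frac l{d-2j}.$$
Both are $e^{O(s)}$, because $s=o(l)$. Thus $\mathbb E\zeta_i\le t^{-1}\log(2^{s+1}e^{O(s)})$, and by (2), $n\,\mathbb E\zeta_i=O(\sqrt{sl})=o(s\log k)$.

The true supports are feasible, so $\prod_i\mathrm{RSS}_i(\hat A_i)\le\prod_i\mathrm{RSS}_i(S_i)$. With $u_i$ evaluated at $\hat{\mathbf A}$, this gives
$$\log Y(\hat{\mathbf A})\ge\sum_i\big[n\log(1+u_i/\sigma^2)-u_i\log k-2n\zeta_i\big].$$
By concavity, $n\log(1+u_i/\sigma^2)\ge2nCu_i/s=(1-o(1))\beta u_i\log k$.

**Step 3: symmetry.** Comparing with (15), uniformly in the $w_i$,
$$\frac1{Ns}\sum_i\mathbb Eu_i\le(1+o(1))\frac{\bar T}N+o(1).$$
Now average over the $w_i$. The tasks are i.i.d. and (4) treats them symmetrically, so the left side equals $\mathbb Eu_{T+1}/s$. ∎

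## D Proof of Theorem 3.4

**Lower bound.** Let $Q_1$ be $Q$ for a single sample. The mutual information between $S$ and the merged data is at most the KL divergence of the merged data, given $S$, from $Q_1^{\otimes Tl}$. Expand this divergence by the chain rule. By convexity, each term can only increase if we also condition on all the $S_i$ and on the task labels of the earlier samples.

Suppose $r$ samples remain. The next sample then follows the average of their $r$ laws. For a single sample, (6) and Lemma 4.1 give
$$\mathbb E_{Q_1}[R(A)R(A')]=\frac{V}{V-|A\cap A'|}\le1+\frac{|A\cap A'|}{\sigma^2}.$$
Since $\mathrm{KL}\le\chi^2$, the term is at most $\sigma^{-2}\mathbb E|A\cap A'|$. Here $A$ and $A'$ are the supports of two independent picks from the remaining samples.

The picks belong to the same task with probability at most $1/r+1/T$. Otherwise their mean overlap is $s^2/k$. Summing over $r$,
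$$\mathbb I(S;\text{merged data})\le\frac1{\sigma^2}\Big(\frac{Tls^2}k+sl+s\big(1+\log(Tl)\big)\Big).$$
For $T\le k^{2-\eta}\log p$, this is $o(k\log p)$. Since $\log\binom pk\sim k\log p$, Fano's inequality shows that the success probability is $o(1)$.

**Upper bound.** For each feature $j$, average $\mathrm{sign}(x_jy)$ over all samples, and keep the $k$ largest values. Each statistic is an average of $T$ independent task averages in $[-1,1]$. Its mean is 0 for $j\notin S$, and $\frac{2s}{\pi k}\arcsin(V^{-1/2})=k^{-1+o(1)}$ for $j\in S$. Hoeffding's inequality and a union bound over $j$ finish the proof. ∎

## E Proof of Theorem 3.5

### E.1 The counting estimator

Let $\hat a$ be the average of $T$ Bernoulli$(a)$ variables. Chernoff's bound and (12) give
$$\mathbb P\big(|\sqrt{\hat a}-\sqrt a|\ge t\big)\le2e^{-Tt^2}.$$
Take $t=\sqrt H/3$. By (11), the estimator fails with probability at most $2pe^{-TH/9}=o(1)$.

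An answer $v$ of $\mathrm{VSTAT}(n)$, clipped to $[0,1]$, satisfies $|\sqrt v-\sqrt a|\le n^{-1/2}$. So $n\ge9/H$ suffices for the query version.

### E.2 The query lower bound

Let $n=k^{1+\theta_1-\eta}$ and $b=k^{\eta/3}$. Our oracle returns $a_0=\mathbb E_Qf$ whenever this is a valid answer, and the true mean otherwise. We claim that, for each $f$, the answer $a_0$ is invalid for at most a fraction $2p^{-b/2}$ of the sets $S$.

The claim implies the theorem. Fix the algorithm's randomness and feed it the answers $\mathbb E_Qf$. This determines its queries and its output. All these answers are valid for a fraction at least $1-2p^{k^{\eta/4}-b/2}=1-o(1)$ of the sets $S$, and the output is correct for at most one set.

**Step 1: reduction to a mixture.** Replacing $f$ by $1-f$ if needed, assume $a_0\le1/2$. Put $h=1/(8\sqrt n)$ and $a=\mathbb E_{\bar P_S}f$. If $|\sqrt a-\sqrt{a_0}|\le h$, then $a\le3/4$ and
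$$|a-a_0|\le h(2\sqrt a+h)\le\tfrac12\sqrt{a(1-a)/n}+\tfrac1{2n},$$
so the answer is valid.

If the claim fails, there is therefore a family $\mathcal G$ of $k$-sets, of density at least $p^{-b/2}$, on which $\sqrt a-\sqrt{a_0}$ is always above $h$ or always below $-h$. Each of these conditions is preserved by averaging $a$. By (12), every mixture of the laws $\bar P_S$ with $S\in\mathcal G$ has KL divergence at least $1/(64n)$ from $Q$. We construct a mixture with smaller divergence.

**Step 2: a spread subfamily.** Let $S'$ be uniform on $\mathcal G$, and put $\kappa=k/\sqrt p=k^{-\omega(1)}$. Choose an inclusion-maximal set $B$ with $\mathbb P(B\subseteq S')\ge\kappa^{|B|}$. The empty set has this property, so $B$ exists. The density bound gives $\kappa^{|B|}\le p^{b/2}(k/p)^{|B|}$, so $|B|\le b$.

Condition on $B\subseteq S'$, and let $\nu$ be the law of a uniform $s$-subset $A$ of $S'$. By maximality,
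$$\nu(G)\le(s/k)^{|G|}\kappa^{|G\setminus B|}.$$
Moreover, $m=|A\cap B|$ satisfies $\mathbb P(m\ge1)\le sb/k$ and $\mathbb P(m\ge2)\le(sb/k)^2$.

**Step 3: soft covering.** Split the sum in (9) as $Y_0+Y_1$, where $Y_0\ge1$ collects the terms with $G\subseteq B$. Put $K=k^{2\beta}$. By Lemma 4.1, $\mathbb E_AR(G)\le K^{|G|}$, so
$$\mathbb E_A(Y_0+Y_1)\le(1+K)^s,\qquad\mathbb E_AY_1\le(1+K)^m\big((1+\kappa K)^s-1\big).$$

If $m\ge2$, Jensen's inequality bounds $\mathbb E_A\log(Y_0+Y_1)$ by $s\log(1+K)=k^{o(1)}$.

If $m\le1$, then $\mathbb E_AY_1=k^{-\omega(1)}$, and we use $\log(Y_0+Y_1)\le\log Y_0+Y_1$. For $m=0$ we have $Y_0=1$. For $A\cap B=\{j\}$,
$$\mathbb E_A\log Y_0\le\mathbb E_A\log\big(1+(s/k)R(\{j\})\big)\le k^{-\theta_1+o(1)}.$$
When $\lambda_1\ge1/\log k$, the last step follows from $\log(1+z)\le z^{\lambda_1}/\lambda_1$. Otherwise $\theta_1\le1/\log k$, and the bound $\log(1+K)$ suffices.

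Adding the three cases and using $\theta_1\le1$,
$$\mathrm{KL}(P_\nu\|Q)\le b^2k^{-1-\theta_1+o(1)}=k^{-\eta/3+o(1)}/n.$$
This contradicts Step 1 and proves the claim. ∎
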